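# Replica Chains Recover the Distribution of True Sampling Averages of Hölder-Stable Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling techniques and their replica-based approximations average an estimator over the bootstrap distribution. The average of interest is over the unknown distribution of the data, and in high dimensions the two differ. In this study, we show that the true averages can be recovered from one i.i.d. sample of size $M$, as a distribution over coordinates.

We consider estimators with $N$ bounded coordinates that are *Hölder-stable*: changing a fraction $\delta$ of the data moves the output by $\delta^{\alpha/2}$ in root mean square, up to a square-integrable factor. With $(\log M)^2$ evaluations on subsamples, we estimate the joint empirical distribution of the observed coordinates and their true expectations. Up to powers of $\log\log M$, the Wasserstein error is $(\log M)^{-\alpha/2}$, and each moment of the true expectations has error $(\log M)^{-\alpha}$. For the distribution and for every moment of degree at least two, these exponents are minimax optimal among black-box resampling methods with polynomially many evaluations.

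The result applies to LASSO stability selection without any regression model. For this we assume $N\asymp M$, well-conditioned sub-Gaussian features, sub-exponential outputs, and random penalties that have bounded densities and stay away from zero. All guarantees are asymptotic.

## 1 Introduction

Resampling is used to learn how an estimate would behave if the experiment were repeated. Takahashi and Kabashima [TK19] formulate this *resampling problem* as the evaluation of an estimator's moments of arbitrary degree when the dataset is random. Since the data distribution is unknown, they substitute the bootstrap distribution and approximate the resulting averages by replicated vector approximate message passing. Their main example is the probability that LASSO selects each variable, on which stability selection is based [MB10].

The substitution leaves two questions. The first is whether it can be undone. When the number of variables $N$ is proportional to the sample size $M$, even exact bootstrap averages are inconsistent [EP18, CVD+24]. Splitting the sample into $k$ parts gives $k$ independent replicas, but they describe a different problem, with sample size $M/k$. The second question is how accurate any resampling method can be in this regime.

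In this study, we answer both questions for Hölder-stable estimators with bounded coordinates. An individual true average cannot in general be estimated consistently. We show that the *scatter plot* of observed values against true averages can be (Theorem 1). The rate is optimal, up to powers of $\log\log M$, among black-box resampling methods of polynomial cost (Theorem 2).

For stability selection, under the tail, conditioning and penalty assumptions of Section 6.1, this has two consequences (Corollary 7). Stability scores can be recalibrated to predict selection in an independent study of the same size. The number of selected variables with low true selection probability can also be bracketed from the data alone.

The method arranges replicas in a chain of shrinking samples. Averages over this chain extend to bounded analytic functions of the overlap between neighbors, however many replicas there are. We can therefore continue them from overlaps close to one, which a single dataset realizes, to overlap zero, where the replicas are independent experiments.

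### 1.1 Related work

The replica approach to resampling averages began with [MO03] and was turned into message passing algorithms in [OK19, TK19, TK20]. These works approximate bootstrap averages for a given dataset. Under specific random design models, [CVD+24, KPD+24] derive exact asymptotics of resampled estimators. For linear models, [LM26] restores variance consistency by learning the data distribution with a generative model.

Without a model, overlapping subsamples have mainly been used to estimate variances [ES81, BH19, XZS22]. For variable selection, [SS13] measures error by the number of selected variables with low true selection probability. It bounds the expectation of this number, and sharpens the bound under shape assumptions. True selection probabilities also govern the reproducibility analysis in [Rep26]. To our knowledge, their distribution has not been estimated consistently in the proportional regime without a model.

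Estimating a population of parameters that are individually out of reach is the empirical Bayes problem [Rob56]. Its standard solutions use a known likelihood, repeated independent trials [TKV17], or the asymptotics of message passing [HW26]. None of these is available here.

Several of our tools are borrowed. Extrapolation beyond the observable range appears in [GT56, CS94], and the spectral expansion of a two-replica overlap is central to [Cha14]. The contraction caused by subsampling is classical [Hoe48, DKS01], as are transfer operators and Blaschke interpolation. Our telescoping sum follows multilevel Monte Carlo [Gil08], and the final moment fit is in the spirit of [TKV17].

## 2 Resampling problem

Let $D=\{z_\mu\}_{\mu=1}^M$ be an i.i.d. sample from an unknown distribution $q$ on a standard Borel space. Datasets are multisets, and $|D\triangle D'|$ is the size of their symmetric difference. An estimator is a measurable map $f$ that assigns to each dataset an array $(f_i)_{i=1}^N$ with $f_i\in[0,1]^d$. The dimension $d$ is fixed, while $N$, $f$ and $q$ may depend on $M$. We write $\|v\|_N^2=N^{-1}\sum_i|v_i|^2$.

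**Definition.** Let $0<\alpha\le1$. The estimator $f$ is *$(\alpha,L)$-stable under $q$* if there is a function $U\ge0$ such that

$$
\|f(D)-f(D')\|_N\le\{U(D)+U(D')\}\left(\frac{|D\triangle D'|}{M}\right)^{\alpha/2}\tag{1}
$$

for all datasets with sizes in $[M/2,M]$, and $\mathbb E[U^2]\le L^2$ for an i.i.d. sample of each such size.

Our targets are the true averages and their joint empirical distribution with the observed values:

$$
p_i=\mathbb E_{D\sim q^{\otimes M}}[f_i(D)],\qquad Q_D=\frac1N\sum_{i=1}^N\delta_{(f_i(D),\,p_i)}.
$$

For example, if $f_i$ lists the first $d$ powers of a bounded statistic, then $p_i$ lists its first $d$ true moments.

A simple case shows why the target is a distribution. Take $N=M$, $z_\mu\sim\mathcal N(\xi/M,I/M)$ with bounded $\xi_i$, and $f_i=\Phi(\sum_\mu z_{\mu i})$, where $\Phi$ is the normal distribution function. This estimator is stable with $\alpha=1$. The data carry only one unit-variance observation of $\xi_i$, so $p_i=\Phi(\xi_i/\sqrt2)$ cannot be estimated consistently.

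Let $\mathcal W$ denote the Wasserstein-1 distance, and put

$$
\varepsilon_M=\frac{(\log\log M)^2}{(\log M)^{\alpha/2}}.
$$

**Theorem 1.** *For $M\ge M_0(d)$, Algorithm 1 evaluates $f$ on at most $(\log M)^2$ subsamples of $D$, and does not use $q$, $\alpha$ or $L$. It returns a probability measure $\hat Q$ and a signed measure $\hat\sigma$. If $f$ is $(\alpha,L)$-stable under $q$, then:*

*(i) $\mathbb E\,\mathcal W(\hat Q,Q_D)\le C\varepsilon_M$.*

*(ii) For every $\phi\in C_c^\infty(\mathbb R^d)$,*

$$
\mathbb E\left|\int\phi(p)\,\hat\sigma(dx,dp)-\frac1N\sum_{i=1}^N\phi(p_i)\right|\le C\varepsilon_M^2 .
$$

*The constants depend only on $\alpha,L,d$ and, in (ii), on $\phi$.*

Part (ii) covers every moment, since $\phi$ may coincide with any polynomial on $[0,1]^d$.

A *black-box resampling method* receives $D$ and accesses $f$ only by evaluating it on datasets made of observed points. These datasets may have any sizes and multiplicities, and may be chosen randomly and adaptively.

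**Theorem 2.** *Fix $\alpha\in(0,1]$, $\kappa\ge1$ and an integer $k\ge2$. Let $d=1$ and $N=M$. There is $c>0$ such that the following holds for all large $M$. For each task below and each black-box resampling method with at most $M^\kappa$ evaluations, there are $q$ and an $(\alpha,1)$-stable $f$ on which the method fails with probability at least $1/3$.*

*(i) Estimate $N^{-1}\sum_i\delta_{p_i}$ within distance $c(\log M)^{-\alpha/2}$ in $\mathcal W$.*

*(ii) Estimate $N^{-1}\sum_ip_i^k$ within $c(\log M)^{-\alpha}$.*

## 3 Replica chain for resampling problem

In this section, we define the chain and prove three lemmas. Fix $0<h\le1/32$ and sizes $n_0,\dots,n_r$ with $n_{a+1}\le(1-h)n_a$.

The *replica chain with overlap $\rho\in[0,1]$* starts from an i.i.d. sample $D_0$ of size $n_0$. Given $D_a$, it forms $D_{a+1}$ in two steps:

1. Keep a uniformly random subsample of size $n_{a+1}$.
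2. Replace each kept point, independently with probability $1-\rho$, by a fresh draw from $q$.

Each $D_a$ is an i.i.d. sample of size $n_a$. At $\rho=0$ the replicas are independent. For $\rho$ close to one, the chain needs only a few fresh points.

**Lemma 3.** *Let $G_0,\dots,G_r$ be complex functions of datasets with $|G_a|\le1$. Then $\rho\mapsto\mathbb E_\rho[\prod_aG_a(D_a)]$ is a polynomial whose modulus is at most one on the complex disc $|\rho|\le(1-h/2)^{-1}$.*

*Proof.* Put $n=n_a$ and $n'=n_{a+1}$. A symmetric $g\in L^2(q^{\otimes n'})$ has the orthogonal Hoeffding expansion [Hoe48]

$$
g=\sum_{k=0}^{n'}\ \sum_{T\subset[n'],\,|T|=k}g_k(z_T),
$$

where $g_k$ is symmetric and integrates to zero in each argument.

Averaging over replacements multiplies a term of degree $k$ by $\rho^k$. A given set of $k$ points survives subsampling with probability $\theta_k=\binom{n'}k/\binom nk\le(1-h)^k$. Hence the transition operator is

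$$
P_a(\rho)g=\sum_k\rho^k\theta_k\sum_{T\subset[n],\,|T|=k}g_k(z_T).
$$

This formula defines $P_a(\rho)$ for complex $\rho$. On the stated disc $|\rho|^2(1-h)\le1$, so

$$
\|P_a(\rho)g\|_2^2=\sum_k|\rho|^{2k}\theta_k\binom{n'}k\|g_k\|_2^2\le\|g\|_2^2 .
$$

By the Markov property, the average equals $\int G_0P_0(\rho)G_1\cdots P_{r-1}(\rho)G_r\,dq^{\otimes n_0}$. Multiplication by $G_a$ is also a contraction of $L^2$, and the claim follows. ∎

Thus deletion, which consumes no fresh data, places $\rho=1$ strictly inside the disc. To pass from a neighborhood of one to zero, define for $j=1,\dots,K$

$$
\rho_j=1-\frac{jh^3}K,\qquad w_j=\Big(1-\frac h2\Big)\rho_j,\qquad b_j=(1-w_j^2)\prod_{i\ne j}\frac{w_i(1-w_iw_j)}{w_i-w_j}.\tag{2}
$$

**Lemma 4.** *If a polynomial $P$ has modulus at most one on the disc of Lemma 3, then*

$$
\Big|P(0)-\sum_jb_jP(\rho_j)\Big|\le e^{-Kh/2}.
$$

*Moreover, $\sum_j|b_j|\le h^{-3K}$.*

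*Proof.* Let $\mathcal B(w)=\prod_j(w_j-w)/(1-w_jw)$, which has modulus one on the unit circle. The residue theorem gives

$$
\frac1{2\pi\mathrm i}\oint_{|w|=1}P\Big(\frac w{1-h/2}\Big)\frac{\mathcal B(0)}{w\,\mathcal B(w)}\,dw=P(0)-\sum_jb_jP(\rho_j).
$$

The left side has modulus at most $\mathcal B(0)=\prod_jw_j\le e^{-Kh/2}$.

Next, $1-w_iw_j\le2h$ and $|w_i-w_j|\ge|i-j|h^3/(2K)$. Therefore

$$
\sum_j|b_j|\le\sum_j\frac{(4K/h^2)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(8K/h^2)^{K-1}}{(K-1)!}\le\Big(\frac{8e}{h^2}\Big)^K\le h^{-3K}.\qquad∎
$$

The last lemma will show that one run of the chain suffices at each overlap. We write $d_H$ for the Hamming distance.

**Lemma 5.** *Let $\xi$ have at most $M$ independent components. Suppose that a bounded real function $F$ satisfies*

$$
|F(\xi)-F(\xi')|\le\{V(\xi)+V(\xi')\}\,(d_H(\xi,\xi')/M)^{\alpha/2}
$$

*with $V\ge0$. Then $\mathbb E|F-\mathbb EF|\le C\|V\|_2M^{-\alpha/4}$.*

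*Proof.* Let $t$ be a median of $F$. The set $\{F\le t,\ V\le2\|V\|_2\}$ has probability at least $1/4$. Let $\Delta$ be the Hamming distance from $\xi$ to this set.

The Efron–Stein inequality gives $\mathrm{Var}\,\Delta\le M/4$. Since $\Delta=0$ with probability at least $1/4$, we have $(\mathbb E\Delta)^2\le4\,\mathrm{Var}\,\Delta$, and so $\mathbb E\Delta^2\le2M$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E(F-t)_+\le\mathbb E\big[(V+2\|V\|_2)(\Delta/M)^{\alpha/2}\big]\le3\|V\|_2(2/M)^{\alpha/4}.
$$

The same argument applies to $-F$, and $\mathbb E|F-\mathbb EF|\le2\,\mathbb E|F-t|$. ∎

## 4 Extrapolated replica chain

In this section, we construct the algorithm and prove Theorem 1.

### 4.1 Parameter setup

Let $h=2^{-J-3}$ be the power of two that satisfies

$$
\frac{(\log\log M)^3}{\log M}\le h<\frac{2(\log\log M)^3}{\log M}.
$$

Set

$$
r=2^{J+1}-1,\qquad n_a=M-\lceil h^2M\rceil-a\lceil hM\rceil,\qquad K=\Big\lceil\frac{4d+2}h\log\frac1h\Big\rceil .
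$$

For large $M$, the conditions of Section 3 hold and $n_r\ge M/2$. We also have

$$
r+1=\frac1{4h},\qquad e^{-Kh/2}\le h^{2d+1},\qquad h^{-3K}=M^{o(1)},\qquad Jh^\alpha\le C\varepsilon_M^2 .\tag{3}
$$

### 4.2 Multilevel statistic

We need a statistic that is additive along the chain and close to $p=(p_i)$ when the replicas are independent. The plain average of $f(D_a)$ is biased, because most replicas have lost a constant fraction of the data. We cancel this bias by telescoping.

For $a'>a$, let $D_a[a']$ be a uniformly random subsample of $D_a$ of size $n_{a'}$. These side subsamples are drawn independently given the chain. With $v_a=2^{-\lfloor\log_2a\rfloor}$, define

$$
X_a=\begin{cases}f(D_0)-f(D_0[1]),&a=0,\\[2pt] v_a\big\{f(D_a)-\tfrac12f(D_a[2a])-\tfrac12f(D_a[2a+1])\big\},&1\le a<2^J,\\[2pt] v_af(D_a),&2^J\le a\le r,\end{cases}
$$

and put $Z=\sum_{a=0}^rX_a$.

Because $v_{2a}=v_{2a+1}=v_a/2$, the expectations telescope to $\mathbb EZ=\mathbb Ef(D_0)$. Since $M-n_0\le2h^2M$, stability gives

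$$
\|\mathbb EZ-p\|_N\le Ch^\alpha.\tag{4}
$$

If $2^j\le a<2^{j+1}$ with $j<J$, the side subsamples omit at most $2^{j+2}hM$ points of $D_a$. Stability then gives $\mathbb E\|X_a\|_N^2\le C4^{-j}(2^jh)^\alpha$. At $\rho=0$ the $X_a$ are independent, so

$$
\mathbb E_{\rho=0}\|Z-\mathbb EZ\|_N^2\le Ch^\alpha+C\sum_{j<J}2^{-j}(2^jh)^\alpha+d\,2^{-J}\le CJh^\alpha .\tag{5}
$$

### 4.3 Algorithm

For $\mathbf k\in\{0,1,\dots,1/h\}^{2d}$, let $e_{\mathbf k}(x)=\prod_{s=1}^{2d}\cos(\pi k_sx_s)$. For a signed measure $\sigma$, write $\sigma(\psi)=\int\psi\,d\sigma$ and $\|\sigma\|_*=\max_{\mathbf k}|\sigma(e_{\mathbf k})|$.

> **Algorithm 1** (extrapolated replica chain)
>
> **Require:** the dataset $D$ and the estimator $f$.
>
> 1. Let $D_0$ be the first $n_0$ points. Keep the others as a reserve.
> 2. For $j=1,\dots,K$, run the chain once from $D_0$ with overlap $\rho_j$. Take the fresh points successively from the reserve, and stop replacing if it runs out. Each run starts with the full reserve. Record $\hat\sigma_j=N^{-1}\sum_i\delta_{(f_i(D_0),Z_i)}$.
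> 3. Set $\hat\sigma=\sum_jb_j\hat\sigma_j$, with $b_j$ from (2).
> 4. Let $\hat Q$ minimize $\|Q-\hat\sigma\|_*$ over probability measures $Q$ on the grid of mesh $h^{2d+2}$ in $[0,1]^{2d}$.
> 5. Return $\hat Q$ and $\hat\sigma$.

Each run uses at most $3(r+1)\le1/h$ evaluations. The total is at most $K/h\le(\log M)^2$ for large $M$. Step 4 is a linear program whose size is polynomial in $\log M$.

### 4.4 Proof of Theorem 1

Let $\sigma_\rho$ be the expectation of $N^{-1}\sum_i\delta_{(f_i(D_0),Z_i)}$ under the chain of Section 3, which has an unlimited supply of fresh points.

*Step 1: extrapolation error.* Fix $i$ and $\omega\in\mathbb R^{2d}$. The quantity $\exp\{\mathrm i\,\omega\cdot(f_i(D_0),Z_i)\}$ is a product of one phase for each replica. Averaging over the side subsamples turns it into $\prod_aG_a(D_a)$, where $|G_a|\le1$ and $G_a$ does not depend on $\rho$.

Lemmas 3 and 4 therefore apply. Averaging over $i$ and integrating over $\omega$, we obtain for every $\psi(x)=\int e^{\mathrm i\omega\cdot x}\nu(d\omega)$

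$$
\Big|\sigma_0(\psi)-\sum_jb_j\sigma_{\rho_j}(\psi)\Big|\le|\nu|(\mathbb R^{2d})\,h^{2d+1}.\tag{6}
$$

*Step 2: fluctuations.* Extend the reserve by an infinite i.i.d. sequence. This couples each run to the unlimited chain. The number of replacements is binomial with mean at most $rMh^3\le h^2M/4$. By the Chernoff bound, the two chains coincide except with probability $e^{-h^2M/4}$.

We now write the unlimited chain as a function of $n_0$ independent components. Let a replacement inherit the position of the point it replaces. The order in which positions are deleted is independent of their histories, so we may relabel them so that $D_a$ occupies positions $1,\dots,n_a$. Generate each side subsample by giving the positions independent uniform labels and keeping those with the smallest labels. Component $\mu$ consists of the history and all the labels of position $\mu$.

Changing one component changes each evaluated dataset by at most two in symmetric difference. By (1), the integral of a bounded Lipschitz $\psi$ against the empirical measure satisfies the hypothesis of Lemma 5 with

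$$
V=4\,\mathrm{Lip}(\psi)\sum_SU(S).
$$

The sum runs over the at most $1/h$ evaluated datasets, so $\|V\|_2\le4L\,\mathrm{Lip}(\psi)/h$. Combining this with the bound on $\sum_j|b_j|$ and (3) gives

$$
\mathbb E\Big|\hat\sigma(\psi)-\sum_jb_j\sigma_{\rho_j}(\psi)\Big|\le C\{\|\psi\|_\infty+\mathrm{Lip}(\psi)\}M^{-\alpha/5}.\tag{7}
$$

*Step 3: part (ii).* Take $\psi(x,p)=\phi(p)$. The Fourier transform of $\phi$ is integrable, so (6) and (7) give $\mathbb E|\hat\sigma(\psi)-\sigma_0(\psi)|\le Ch$. Expand $\phi(Z_i)$ to second order around $\mathbb EZ_i$. The linear term has mean zero, and (4) and (5) yield

$$
\Big|\sigma_0(\psi)-\frac1N\sum_i\phi(p_i)\Big|\le C\|\mathbb EZ-p\|_N+C\,\mathbb E_{\rho=0}\|Z-\mathbb EZ\|_N^2\le CJh^\alpha .
$$

Together with (3), this proves (ii).

*Step 4: part (i).* Take a 1-Lipschitz function on $[0,1]^{2d}$ that vanishes at the origin, and extend it evenly and 2-periodically in each variable. By Jackson's theorem, it is within $Ch$ of a linear combination of the $e_{\mathbf k}$ with coefficients bounded by $C$. Thus any two probability measures on the cube satisfy

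$$
\mathcal W(Q,Q')\le Ch+Ch^{-2d}\|Q-Q'\|_*.\tag{8}
$$

Let $Q_0$ be the image of $\sigma_0$ under the coordinatewise map $x\mapsto\mathrm{dist}(x,2\mathbb Z)$. This map is 1-Lipschitz, fixes the cube, and preserves each $e_{\mathbf k}$.

Each $e_{\mathbf k}$ has a Fourier measure of mass one and a Lipschitz constant at most $C/h$. We use (6) uniformly in $\mathbf k$, and sum (7) over the polylogarithmically many $\mathbf k$. This gives $\mathbb E\|\hat\sigma-Q_0\|_*\le Ch^{2d+1}$.

Rounding $Q_0$ to the grid changes it by at most $Ch^{2d+1}$ in $\|\cdot\|_*$. By the minimality of $\hat Q$, we get $\mathbb E\|\hat Q-Q_0\|_*\le Ch^{2d+1}$. Hence $\mathbb E\,\mathcal W(\hat Q,Q_0)\le Ch$ by (8).

Finally, let $\bar Q=\mathbb EQ_D$. Couple $D\supset D_0$ and use the same uniformly random coordinate in both measures. Then (1), (4) and (5) give

$$
\mathcal W(Q_0,\bar Q)\le\mathbb E\|f(D_0)-f(D)\|_N+\mathbb E_{\rho=0}\|Z-p\|_N\le C\sqrt{Jh^\alpha}.
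$$

Lemma 5, applied to each $Q_D(e_{\mathbf k})$, and (8) give $\mathbb E\,\mathcal W(\bar Q,Q_D)\le Ch$. The triangle inequality and (3) prove (i). ∎

**Remark.** Exact evaluation of $f$ is unnecessary. An expected error of $M^{-\eta}$ in $\|\cdot\|_N$ per evaluation, for any fixed $\eta>0$, adds only $\mathrm{Lip}(\psi)M^{-\eta+o(1)}$ to (7). If $f$ is itself an average over weights or hyperparameters, $M^{2\eta}$ Monte Carlo draws per evaluation therefore suffice.

## 5 Limit of resampling methods

In this section, we prove Theorem 2. We construct two random estimators, indexed by a sign $\pm$. They behave almost identically on resamples of one dataset, but differently on independent datasets.

### 5.1 Construction

Let $q$ be uniform on $\{1,\dots,M^3\}$. Put

$$
m=\Big\lfloor\frac M{(2\kappa+8)\log M}\Big\rfloor,\qquad\delta=\frac mM,\qquad\gamma_\pm(t)=\sum_{j\in\mathbb Z:\,(-1)^j=\pm1}\frac{e^{-\delta j^2}}{1+j^2}\big(1-e^{-(1+j^2)t}\big).
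$$

We have $\sum_j(1+j^2)^{-1}<4$ and $\gamma_\pm(t)\le Ct/\delta$. Moreover,

$$
\gamma_+(t)-\gamma_-(t)=\int_0^te^{-s}\vartheta(s+\delta)\,ds,
$$

where, by Poisson summation,

$$
\vartheta(s)=\sum_{j\in\mathbb Z}(-1)^je^{-sj^2}=\sqrt{\frac\pi s}\sum_{j\in\mathbb Z}e^{-\pi^2(j+1/2)^2/s}>0 .
$$

Since $\pi^2/8>1$, it follows for large $M$ that

$$
\sup_{0\le t\le\delta}|\gamma_+(t)-\gamma_-(t)|\le e^{-1/\delta},\qquad\gamma_+(1)-\gamma_-(1)\ge c .\tag{9}
$$

For a set $S$ of points, let $g(S)=\min\{1,(|S|-M+m)_+/m\}$. Let $F_1,\dots,F_N$ be independent centered Gaussian processes, indexed by sets, with covariance

$$
C_\pm(S,S')=\epsilon^2\Big[\delta^\alpha g(S)g(S')\Big\{4-\gamma_\pm\Big(\frac{|S\triangle S'|}{2M}\Big)\Big\}+\frac{\mathbf 1\{S=S'\}}M\Big].
$$

Here $\epsilon$ is a small absolute constant. This is a valid covariance, because the factor in braces is a positive combination of kernels $e^{-\lambda|S\triangle S'|}$ with $\lambda\ge0$. Define

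$$
f_i(D)=\tfrac12\{1+\sin F_i(S)\},
$$

where $S$ is the set of distinct points of $D$.

### 5.2 Stability

We have $\mathbb EF_i(S)^2\le5\epsilon^2\delta^\alpha$. If $1\le\ell=|S\triangle S'|\le m$, then $|g(S)-g(S')|\le\ell/m$, and so

$$
\mathbb E\{F_i(S)-F_i(S')\}^2\le C\epsilon^2(\delta^\alpha\ell/m+1/M)\le C\epsilon^2(\ell/M)^\alpha .
$$

Call $S$ *good* if $\|F(S)\|_N\le\delta^{\alpha/2}$ and $\|F(S)-F(S')\|_N\le(|S\triangle S'|/M)^{\alpha/2}$ whenever $|S\triangle S'|\le m$. There are at most $(M^3+1)^m\le e^{M/2}$ such $S'$. For small $\epsilon$, the tail bound for $\chi^2_M$ shows that each inequality fails with probability at most $e^{-2M}$. Thus a given $S$ is good with probability at least $1-e^{-M}$.

Set $U=1/2$ on good sets and $U=M$ on the others. Then (1) holds. For two good sets, use the second property of goodness when $|S\triangle S'|\le m$, and the first otherwise. In the remaining cases, use $\|f(D)-f(D')\|_N\le1$.

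By Markov's inequality and a union bound over sample sizes, $\mathbb E_DU^2\le1$ for all sizes with probability $1-o(1)$ over $F$. On this event, $f$ is $(\alpha,1)$-stable.

### 5.3 Separation

The variables $\bar F_i=\mathbb E_DF_i(D)$ are independent centered Gaussians. Two independent samples contain $2M$ distinct points with probability $1-O(1/M)$. Hence $\bar F_i$ has variance

$$
s_\pm^2=\epsilon^2\delta^\alpha\{4-\gamma_\pm(1)\}+O(1/M).
$$

By (9), $s_-^2-s_+^2\ge c\delta^\alpha$ and $s_--s_+\ge c\delta^{\alpha/2}$.

We also have $|2p_i-1-\bar F_i|\le\mathbb E_D|F_i(D)|^3$, which is $O(\delta^{3\alpha/2})$ in every fixed $L^u$ norm. The $p_i$ are bounded and i.i.d. under the law of $F$. Therefore

$$
\frac1N\sum_i|2p_i-1|=\sqrt{\frac2\pi}\,s_\pm+o_P(\delta^\alpha),\qquad\frac1N\sum_ip_i^k=2^{-k}\Big\{1+\binom k2s_\pm^2\Big\}+o_P(\delta^\alpha).
$$

Take the constant in Theorem 2 sufficiently small. A method that solves either task with probability at least $2/3$ for every stable $f$ then identifies the sign with probability at least $2/3-o(1)$.

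### 5.4 Indistinguishability

Condition on $D$ and on the method's randomness, and reveal $F(S)$ at each evaluation. We may assume that the method queries a fixed number $T\le M^\kappa$ of distinct sets of observed points.

If two such sets satisfy $g(S)g(S')\ne0$, then $|S\triangle S'|\le2m$. By (9), the covariance matrices $\Sigma_\pm$ of any query sequence differ entrywise by at most $\epsilon^2e^{-1/\delta}$. Both are at least $\epsilon^2I/M$. Hence

$$
\Sigma_\pm\preceq(1+\zeta)\Sigma_\mp,\qquad\zeta=TMe^{-1/\delta}.
$$

Let $x_i\in\mathbb R^T$ be the answers in coordinate $i$. Multiplying the successive conditional densities gives the Gaussian density for the realized queries, even when they are adaptive. The log-likelihood ratio is therefore

$$
\frac N2\log\frac{\det\Sigma_-}{\det\Sigma_+}+\frac12\sum_ix_i^\top(\Sigma_-^{-1}-\Sigma_+^{-1})x_i\le\frac{NT\zeta}2+\frac\zeta2\sum_ix_i^\top\Sigma_+^{-1}x_i .
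$$

Under the sign $+$, the last sum consists of $NT$ squared standardized innovations and has mean $NT$. The Kullback–Leibler divergence is thus at most

$$
NT\zeta\le M^{2\kappa+2}e^{-1/\delta}\le M^{-6}.
$$

By Pinsker's inequality, no method identifies a uniformly random sign with probability above $1/2+o(1)$. Together with Section 5.3, this proves Theorem 2. ∎

## 6 Application

We verify stability for two families of estimators of the kind treated in [TK19]. A data point is now $z_\mu=(a_\mu,y_\mu)$ with $a_\mu\in\mathbb R^N$. The matrix $A$ has rows $a_\mu^\top$ and operator norm $\|A\|$.

### 6.1 Stability selection

Consider the weighted LASSO and its selection frequency,

$$
\hat x=\arg\min_x\Big[\frac12\sum_\mu c_\mu(y_\mu-a_\mu^\top x)^2+\sum_i\lambda_i|x_i|\Big],\qquad\Pi_i(D)=\mathrm{Prob}_{c,\lambda}[\hat x_i\ne0].
$$

Ties are resolved by minimum Euclidean norm. The data, the weights and the penalties are independent. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and assume the following for a constant $B$.

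- **(A1)** $M/B\le N\le BM$.
- **(A2)** For every unit vector $v$, $\|\sqrt M\,v^\top a\|_{\psi_2}\le B$ and $M\,\mathbb E(v^\top a)^2\ge1/B$. Also, $\|y\|_{\psi_1}\le B$.
- **(A3)** The $c_\mu$ are i.i.d. nonnegative integers with $\|c_\mu\|_{\psi_1}\le B$ and $\mathrm{Prob}[c_\mu\ge1]\ge1/B$.
- **(A4)** The $\lambda_i$ are independent, are at least $1/B$, and have densities bounded by $B$.

The features may be dependent, and the relation between $a$ and $y$ is arbitrary. Assumption (A3) covers the Poisson bootstrap of [TK19], Bernoulli subsampling, and $c_\mu\equiv1$. Assumption (A4) covers penalties uniform on $[\lambda,2\lambda]$, but not the two-point law used in [TK19].

**Proposition 6.** *Under (A1)–(A4), $\Pi$ is $(\alpha,L)$-stable for every $\alpha<1/3$, with $L$ depending only on $\alpha$ and $B$.*

*Proof.* Call a function of $(D,c,\lambda)$ *tame* if each of its moments is bounded uniformly in $M$ and in the sample size $n\in[M/2-1,M]$. Bernstein's inequality and a net argument [Ver18, Chapter 4] show that $\|A\|$ is tame.

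*Step 1: the norm of the estimate.* Put $Y=\sum_\mu c_\mu y_\mu^2$, so that $Y/M$ is tame. Let $A_+$ have rows $\mathbf 1\{c_\mu\ge1\}a_\mu^\top$. Comparing the objective at $\hat x$ and at zero gives

$$
\|\hat x\|_1\le BY,\qquad\|A_+\hat x\|\le2\sqrt Y .
$$

For a fixed set of $s$ columns, the same net argument bounds the least singular value of $A_+$ below by a constant $c_1>0$, except with probability $2\cdot9^se^{-c_2M}$. Take $s=\lfloor c_3M\rfloor$ with $c_3$ small. A union bound over the $\binom Ns$ sets then leaves an exponentially small exceptional event.

Let $v$ retain the $s$ largest entries of $\hat x$ in absolute value. Then $\|\hat x-v\|\le\|\hat x\|_1/\sqrt s$. Outside the exceptional event,

$$
c_1\|v\|\le2\sqrt Y+\|A\|\,\|\hat x\|_1/\sqrt s .
$$

On the exceptional event, we use $\|\hat x\|\le BY$. Thus $\|\hat x\|/\sqrt M$ is tame.

*Step 2: residuals.* Let $e_\mu=y_\mu-a_\mu^\top\hat x$, and let $\hat x^{\setminus\mu}$ be the fit without point $\mu$. Adding the optimality inequalities of the two fits gives

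$$
c_\mu e_\mu^2\le c_\mu(y_\mu-a_\mu^\top\hat x^{\setminus\mu})^2 .
$$

The fit $\hat x^{\setminus\mu}$ is independent of $a_\mu$. By (A2), (A3) and Step 1, $c_\mu^ke_\mu$ is tame for every fixed $k\ge1$.

*Step 3: subgradients.* Fix $D,D'$ and put $\delta=|D\triangle D'|/M\le2$. Use the same penalties for both datasets, and the same weights on their common points. Primes refer to $D'$. Below, $T$ stands for a nonnegative tame function of $(D,c,\lambda)$ plus the same function of $(D',c,\lambda)$, and may change from line to line.

The vector $u=\sum_\mu c_\mu e_\mu a_\mu$ is a subgradient of the penalty at $\hat x$. Write

$$
u-u'=\sum_{\mu\in D\cap D'}c_\mu\Delta_\mu a_\mu+R,\qquad\Delta_\mu=e_\mu-e'_\mu,
$$

where $R$ collects the remaining points. For any fixed $k>2$, Hölder's inequality and Step 2 give $\|R\|\le T\sqrt M\,\delta^{1/2-1/k}$.

Monotonicity of subgradients gives $(\hat x-\hat x')^\top(u-u')\ge0$. On the common points, $a_\mu^\top(\hat x-\hat x')=-\Delta_\mu$. By Step 1,

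$$
\sum_{D\cap D'}c_\mu\Delta_\mu^2\le\|\hat x-\hat x'\|\,\|R\|\le TM\delta^{1/2-1/k}.
$$

A second use of Hölder's inequality and Step 2 yields

$$
\sum c_\mu^2\Delta_\mu^2\le\Big(\sum c_\mu\Delta_\mu^2\Big)^{1-1/k}\Big(\sum c_\mu^{k+1}\Delta_\mu^2\Big)^{1/k}\le TM\delta^{(1/2-1/k)(1-1/k)}.
$$

Because $3\alpha/2<1/2$, a large enough $k$ gives $\|u-u'\|^2\le TM\delta^{3\alpha/2}$.

*Step 4: selection events.* If $\hat x_i\ne0$, then $|u_i|=\lambda_i$. If $\hat x'_i=0$, then $\hat x'$ also solves the problem with feature $i$ removed. The weighted residuals of that problem are unique, so on this event $u_i'$ equals a quantity that does not depend on $\lambda_i$. By (A4), for every $t>0$,

$$
\mathrm{Prob}_{c,\lambda}[\hat x_i\ne0,\ \hat x_i'=0]\le2Bt+t^{-2}\,\mathbb E_{c,\lambda}(u_i-u'_i)^2 .
$$

Optimizing $t$ and exchanging the datasets gives $|\Pi_i(D)-\Pi_i(D')|\le C\{\mathbb E_{c,\lambda}(u_i-u_i')^2\}^{1/3}$. By Jensen's inequality,

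$$
\|\Pi(D)-\Pi(D')\|_N\le C\big(N^{-1}\mathbb E_{c,\lambda}\|u-u'\|^2\big)^{1/3}\le C(\mathbb E_{c,\lambda}T)^{1/3}\delta^{\alpha/2}.
$$

The cube root is subadditive, so this is (1). ∎

Now let $p_i$ be the probability that the randomized LASSO with $c_\mu\equiv1$ selects variable $i$ on an independent dataset of size $M$. Run Algorithm 1 with $d=2$, taking as the two components of $f_i$ the score $\Pi_i$ and its version with $c_\mu\equiv1$. Let $\hat Q$ now denote the marginal of the output that corresponds to $(\Pi_i,p_i)$.

**Corollary 7.** *Assume (A1)–(A4), and put $\eta=(\log M)^{-1/14}$. With probability tending to one, uniformly for fixed $B$, both of the following hold.*

*(i) Simultaneously for all thresholds $t$ and $\theta$,*

$$
\hat Q\{\Pi\ge t+\eta,\ p\le\theta-\eta\}-\eta\ \le\ \frac{\#\{i:\Pi_i\ge t,\ p_i\le\theta\}}N\ \le\ \hat Q\{\Pi\ge t-\eta,\ p\le\theta+\eta\}+\eta .
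$$

*The two bounds differ by at most $4\eta$ plus the fraction of variables with $|\Pi_i-t|\le2\eta$ or $|p_i-\theta|\le2\eta$.*

*(ii) Let $\mathcal G$ be the set of $\eta^{-1}$-Lipschitz maps of $[0,1]$ to itself, and let $\hat g\in\mathcal G$ minimize $\int(g(\Pi)-p)^2d\hat Q$. Then*

$$
\frac1N\sum_i(\hat g(\Pi_i)-p_i)^2\le\min_{g\in\mathcal G}\frac1N\sum_i(g(\Pi_i)-p_i)^2+8\eta .
$$

*Proof.* Apply Theorem 1 and Proposition 6 with $\alpha=0.3$. Then $\varepsilon_M=o(\eta^2)$. With probability tending to one, $\hat Q$ is therefore within $\eta^2$ in $\mathcal W$ of the empirical distribution of $(\Pi_i,p_i)$.

An optimal coupling moves at most mass $\eta$ farther than $\eta$. Using this in both directions proves (i).

For $g\in\mathcal G$, the loss $(g(\Pi)-p)^2$ is $4/\eta$-Lipschitz. Its integrals under the two measures differ by at most $4\eta$, which proves (ii). ∎

Part (i) concerns the realized number of selected variables with low selection probability, and it remains valid for thresholds chosen from the data. The corollary also holds, with the same proof, for $p_i=\mathbb E\Pi_i$. With Bernoulli$(1/2)$ weights, this is the analogue of the half-sample error criterion of [SS13].

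### 6.2 Bayes and MAP estimators

Consider the posterior proportional to $e^{-\beta H_D(x)}$, where

$$
H_D(x)=\sum_\mu l(z_\mu;a_\mu^\top x)-\log p_0(x).
$$

The value $\beta=\infty$ denotes MAP estimation. Let $f_i(D)$ be the posterior average of $\varphi(x_i)$, for a 1-Lipschitz $\varphi:\mathbb R\to[0,1]^d$.

**Proposition 8.** *Suppose that $l(z;\cdot)$ is convex and $B$-Lipschitz, and that $-\log p_0$ is finite and $B^{-1}$-strongly convex. Suppose also that $N\ge M/B$ and $\mathbb E\|A\|^2\le B$. Then $f$ is $(1,L)$-stable for every $\beta\in(0,\infty]$, with $L$ depending only on $B$.*

*Proof.* The function $H_D-H_{D'}$ is Lipschitz with constant

$$
G=B(\|A\|+\|A'\|)\,|D\triangle D'|^{1/2}.
$$

For $\beta=\infty$, strong convexity places the two minimizers within distance $BG$.

For finite $\beta$, we use the logarithmic Sobolev and transport inequalities [OV00]. They state that if $P\propto e^{-V}$ with $V$ being $\tau$-strongly convex, then the Wasserstein-2 distance from $P'$ to $P$ is at most $\tau^{-1}\|\nabla\log(dP'/dP)\|_{L^2(P')}$. With $\tau=\beta/B$, the two posteriors are again within distance $BG$.

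In both cases $\|f(D)-f(D')\|_N\le BG/\sqrt N$. This is (1) with $U=B^{5/2}\|A\|$. ∎

## 7 Conclusion

In this study, we showed that one dataset determines the distribution of true sampling averages for every Hölder-stable estimator with bounded coordinates. The key step is to place replicas on a shrinking chain, whose averages continue analytically to independent experiments. The resulting exponents are minimax optimal among black-box resampling methods of polynomial cost. Under (A1)–(A4), the method calibrates LASSO stability selection without a regression model.

The results have three limitations. The tuning of Algorithm 1 is chosen for the proof and is not practical at ordinary sample sizes. The errors are additive, so Corollary 7(i) is informative mainly when a constant fraction of the variables is selected. The lower bound concerns the whole class of stable estimators, and does not exclude faster rates for LASSO itself. Future work includes such estimator-specific rates, discrete penalty laws, and a message passing evaluation of the chain that avoids refitting.
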